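# A SHORT PROOF OF STRONG CONSISTENCY FOR VARIABLE SELECTION BY BLINDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraiman, Gimenez and Svarc select the variables that explain a fitted model by replacing the remaining ones with estimated conditional means. For iid data, with the dimension and the subset size fixed, their theorems state that the selected subset is almost surely optimal for all large sample sizes. The parameter estimates are assumed strongly consistent, and the estimates of the conditional means uniformly so. We give a proof of a few lines for both of their models: regression with a uniformly continuous regression function, and principal components with finite second moments. It uses only the triangle inequality and the strong law of large numbers, and it does not need the second moment assumption of their regression theorem.

**Mathematics Subject Classification.** 62G20, 62H25, 62J02.

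**Keywords and phrases.** Variable selection, blinding, strong consistency, regression, principal components analysis.

## 1. Introduction

A model fitted to many variables is hard to interpret, particularly when some of them are nearly functions of the others. Penalized methods, such as the LASSO of Tibshirani [8] or the sparse principal components of Zou *et al.* [9], respond by discarding variables during the fit. An alternative is to keep the fitted model and ask which variables are enough to reproduce its output.

Fraiman *et al.* [5] took the second route for clustering and classification. They *blind* the variables outside a candidate subset, replacing each by its mean or by its conditional mean given the subset. Gimenez and Giussani [6] adapted this idea to principal components, with a criterion that compares eigenvectors. Fraiman, Gimenez and Svarc developed it for functional data in [3], and for multivariate regression and principal components in [4]. The main results of [4], Theorems 3.2 and 3.3, state that the subset chosen from the sample is eventually a best subset for the population. These are the results that we prove again here.

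In both theorems the criterion is a mean squared difference, and both proofs in [4] start by expanding the square. For regression this gives three limits, which are split into eight terms. For principal components it gives two families of coordinatewise limits, which are split into seven terms, with repeated use of the Cauchy–Schwarz inequality.

We take the square root instead. Consider regression, and let $\hat R_j$ be the change that blinding causes in the $j$th fitted value. Let $R_j$ be the same change computed with the true parameter and the true conditional means. Then

$$
\left|\Big(\frac1n\sum_{j=1}^n \hat R_j^2\Big)^{1/2}-\Big(\frac1n\sum_{j=1}^n R_j^2\Big)^{1/2}\right|\le \max_{j\le n}|\hat R_j-R_j|. \tag{1.1}
$$

The right-hand side tends to zero when the regression function is uniformly continuous and the estimates converge as assumed in [4]. The $R_j^2$ are iid and nonnegative, so the strong law applies to them with no moment condition. Hence the sample criterion converges to the population one, which suffices because there are finitely many subsets. No cross terms appear. We also avoid an integrability claim in the original proof that does not follow from its hypotheses (Example 5.1).

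The ingredients are not new. The comparison with an ideally blinded iid sample comes from [4]. The passage from the criterion to its minimizers is standard, and appears for blinding in the appendix of [6]. Comparing estimated and true residuals in empirical mean square is a familiar device in variance estimation; see Newey and McFadden [7, Sect. 8]. Our contribution is to notice that one such comparison, made before any expansion, replaces all the decompositions in [4].

Section 2 recalls the population problem and Section 3 states the theorems. Sections 4 and 5 discuss the hypotheses and are not used to prove the theorems. Section 6 concludes, and the Appendix contains the proofs.

## 2. The setup: Definitions and notation

We largely keep the notation of [4], and write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Let $\mathbf X=(X[1],\dots,X[p])'$ be a random vector. Fix $1\le d\le p$, and let $\mathcal I_d$ be the collection of $d$-element subsets of $\{1,\dots,p\}$.

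For $I\in\mathcal I_d$, put $\mathbf X(I)=(X[i])_{i\in I}$ and $\eta^i(z)=E(X[i]\mid \mathbf X(I)=z)$, $i\notin I$. As the construction requires, these conditional means are assumed to exist and be finite. The blinded vector $\mathbf Z(I)\in\mathbb R^p$ has coordinates

$$
Z(I)[i]=\begin{cases}X[i]& \text{if } i\in I,\\ \eta^i(\mathbf X(I))&\text{if } i\notin I.\end{cases} \tag{2.1}
$$

In the regression model,

$$
Y=g(\mathbf X,\beta_0)+\varepsilon, \tag{2.2}
$$

where $g:\mathbb R^p\times\mathbb R^p\to\mathbb R$ and $\varepsilon$ is a centred error independent of $\mathbf X$. The objective function is

$$
h(I)=E\,|g(\mathbf X,\beta_0)-g(\mathbf Z(I),\beta_0)|^2\in[0,\infty]. \tag{2.3}
$$

In principal components analysis (PCA), $\mathbf X$ has a covariance matrix $\Sigma$ with orthonormal eigenvectors $\alpha_1,\dots,\alpha_p$, ordered by decreasing eigenvalue. If $A$ is the $l\times p$ matrix with rows $\alpha_1',\dots,\alpha_l'$, the objective function is

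$$
h(I)=E\,|A(\mathbf X-\mathbf Z(I))|^2. \tag{2.4}
$$

This is equation (2.7) of [4] in matrix form, and it makes sense for any matrix $A$.

In both cases the target is the nonempty family $\mathcal I_0=\operatorname{argmin}_{I\in\mathcal I_d}h(I)$.

## 3. Empirical versions

Let $\mathbf X_1,\mathbf X_2,\dots$ be iid copies of $\mathbf X$. For $I\in\mathcal I_d$ and $i\notin I$, let $\hat\eta^i_n$ be an estimate of $\eta^i$ based on the first $n$ observations, for instance a nearest neighbour estimate. The blinded observations $\hat{\mathbf X}_j(I)$, $j\le n$, which also depend on $n$, are given by

$$
\hat X_j(I)[i]=\begin{cases}X_j[i]& \text{if } i\in I,\\ \hat\eta^i_n(\mathbf X_j(I))&\text{if } i\notin I.\end{cases} \tag{3.1}
$$

We write $\mathbf Z_j(I)$ for the unobservable vector obtained by applying (2.1) to $\mathbf X_j$. The assumptions carry the same labels as in [4].

**H1.** For each $I\in\mathcal I_d$ and $i\notin I$, the estimate $\hat\eta_n^i$ is strongly consistent, uniformly over almost all $z$. That is, there is a set $S\subset\mathbb R^d$ with $P(\mathbf X(I)\in S)=1$ such that $\sup_{z\in S}|\hat\eta_n^i(z)-\eta^i(z)|\to0$ a.s.

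**Remark 3.1.** In [4] this assumption is stated in words. The formula above also covers the uniform consistency assumed in [5, 6]. The set $S$ is nonrandom; Example 5.2 shows that it cannot be allowed to depend on the sample.

For regression, given an estimate $\beta_n$, the empirical objective function is

$$
h_n(I)=\frac1n\sum_{j=1}^n|g(\mathbf X_j,\beta_n)-g(\hat{\mathbf X}_j(I),\beta_n)|^2. \tag{3.2}
$$

**HR1.** $\beta_n\to\beta_0$ a.s., and $(x,\beta)\mapsto g(x,\beta)$ is uniformly continuous.

**Theorem 3.2.** *Let $(\mathbf X_j,Y_j)$, $j\ge1$, be iid observations from (2.2), and let $h$ and $h_n$ be given by (2.3) and (3.2). Assume* **H1** *and* **HR1**. *Then, with probability one, there is $n_0$ such that for all $n>n_0$ every minimizer of $h_n$ over $\mathcal I_d$ belongs to $\mathcal I_0$.*

This is Theorem 3.2 of [4] without its additional assumption **HR2**, that $E\,g^2(\mathbf X,\beta_0)<\infty$. We prove it in the Appendix.

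For PCA, [4] takes strongly consistent estimates $\alpha_k^n$ of $\alpha_k$, $k\le l$. If $A_n$ has these estimates as its rows, then $A_n\to A$ a.s., and the empirical objective function is

$$
h_n(I)=\frac1n\sum_{j=1}^n|A_n(\mathbf X_j-\hat{\mathbf X}_j(I))|^2. \tag{3.3}
$$

**HP1.** The eigenvalues of $\Sigma$ are positive and distinct.

**HP2.** $E|\mathbf X-\mathbf Z(I)|^2<\infty$ for every $I\in\mathcal I_d$.

**Theorem 3.3.** *Let $\mathbf X_j$, $j\ge1$, be iid copies of $\mathbf X$. Let $A$ be any $l\times p$ matrix, let $A_n\to A$ a.s., and let $h$ and $h_n$ be given by (2.4) and (3.3). Assume* **H1** *and* **HP2**. *Then, with probability one, there is $n_0$ such that for all $n>n_0$ every minimizer of $h_n$ over $\mathcal I_d$ belongs to $\mathcal I_0$.*

This contains Theorem 3.3 of [4], and it too is proved in the Appendix. Assumption **HP1** serves only to identify the principal directions and to supply consistent estimates of them (Proposition 4.2).

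**Remark 3.4.** Theorem 3.3 also covers repeated eigenvalues, as in [4, Remark 3.4]. Form $A$ by stacking the projections onto the retained eigenspaces, and $A_n$ by stacking strongly consistent estimates of them.

**Remark 3.5.** The linear model $g(x,\beta)=\beta'x$ is not uniformly continuous. To admit it, Remark 3.1 of [4] proposes two inequalities for $g^2$. As printed, they bound the increments of $g^2$ by multiples of the squared increments of its arguments, which forces $g^2$ to be constant. Theorem 3.3, with $A=\beta_0'$ and $A_n=\beta_n'$, gives the conclusion for the linear model under **H1**, **HP2** and $\beta_n\to\beta_0$ a.s.

## 4. Practical considerations

Two further facts help in checking the hypotheses. Their proofs follow those of the theorems.

First, **H1** is demanding. A nearest neighbour estimate is bounded for each $n$, so it cannot satisfy **H1** when $\eta^i(\mathbf X(I))$ is essentially unbounded. Convergence in mean square over the sample is enough.

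**Proposition 4.1.** *Theorems 3.2 and 3.3 remain true if* **H1** *is replaced by the weaker condition*

$$
\frac1n\sum_{j=1}^n|\hat{\mathbf X}_j(I)-\mathbf Z_j(I)|^2\to0\quad\text{a.s., for every } I\in\mathcal I_d. \tag{4.1}
$$

Second, for ordinary PCA the remaining hypotheses of Theorem 3.3 hold automatically. The proof in [4] cites Dauxois *et al.* [1] for the convergence of sample eigenvectors. In finite dimension the usual compactness argument suffices.

**Proposition 4.2.** *Assume $E|\mathbf X|^2<\infty$ and* **HP1**. *Let $\alpha_1^n,\dots,\alpha_p^n$ be orthonormal eigenvectors of the sample covariance matrix, ordered by nonincreasing eigenvalue. Then* **HP2** *holds, and the signs of the $\alpha_k^n$, which do not affect $h_n$, can be chosen so that $A_n\to A$ a.s.*

## 5. Some examples

In all three examples, $p=2$ and $d=1$.

**Example 5.1 (blinding may destroy a second moment).** Let $T>0$ satisfy $ET<\infty=ET^2$, let $s$ be an independent symmetric sign, and put $\mathbf X=(T,sT)'$. Take the Lipschitz function

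$$
g(x,\beta)=|x[1]-\beta[1]|-|x[2]-\beta[2]|,
$$

with $\beta_0=0$. Then $g(\mathbf X,\beta_0)=0$, so **HR2** holds. However, $\mathbf Z(\{1\})=(T,0)'$, and so $E\,g^2(\mathbf Z(\{1\}),\beta_0)=\infty$. The finiteness of this moment, invoked for the term (A.9) in [4], therefore does not follow from **HR2**. Here $h(\{1\})=\infty$ and $h(\{2\})=0$, a case that our proof allows.

**Example 5.2 (the role of H1, and ties).** Let $\mathbf X$ be standard normal and $g(x,\beta)=2x[1]+x[2]$. Both conditional means vanish, and $h(\{1\})=1<4=h(\{2\})$.

Take $\hat\eta_n^2=0$. Put $\hat\eta^1_n(z)=X_j[1]$ if $z=X_j[2]$ for some $j\le n$, and $\hat\eta^1_n(z)=0$ otherwise. These estimates are strongly consistent at each fixed $z$, and exact outside a random null set. Yet $h_n(\{2\})=0<h_n(\{1\})$ a.s., so the wrong subset is always selected. Thus neither pointwise consistency nor a sample-dependent set $S$ can be used in **H1**.

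If instead $g(x,\beta)=x[1]+x[2]$ and both estimates are zero, then both subsets are optimal. Now $n(h_n(\{1\})-h_n(\{2\}))$ is a nondegenerate symmetric random walk, which changes sign infinitely often. So the selected member of $\mathcal I_0$ need not stabilize when there are ties.

**Example 5.3 (HR2 cannot replace HP2 in the linear model).** Let $g(x,\beta)=\beta'x$ and $\beta_0=(1,0)'$. Let $X[1]$ and $X[2]$ be independent, centred and continuous, with variances $1$ and $\infty$, and use the exact estimates $\hat\eta_n^i=0$. Then **H1** and **HR2** hold, and $\mathcal I_0=\{\{1\}\}$.

Since $m_n=n^{-1}\sum_{j\le n}X_j[2]^2\to\infty$ a.s., the estimate $\beta_n=(1,m_n^{-1/4})'$ is strongly consistent. But $h_n(\{1\})=m_n^{1/2}\to\infty$, whereas $h_n(\{2\})\to1$.

## 6. Concluding remarks

The statistical model enters the proof at one point only, namely in checking that the estimated effect of blinding is close to the true effect in empirical mean square. Lemma A.1 therefore applies to any other criterion of this form for which that check can be made.

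As in [4], $p$ and $d$ are fixed, and the consistency of the estimated conditional means is a hypothesis. The argument gives no bound on $n_0$.

## Appendix A.

For vectors $U_1,\dots,U_n$, write $\|U\|_n=(n^{-1}\sum_{j\le n}|U_j|^2)^{1/2}$. This is a rescaled Euclidean norm, and $\|U\|_n\le\max_{j\le n}|U_j|$.

We use the strong law of large numbers in the following form [2, Sect. 2.4]: if $W_j\ge0$ are iid, then $n^{-1}\sum_{j\le n}W_j\to EW_1\in[0,\infty]$ a.s. The infinite case follows from the finite one by truncation.

**Lemma A.1.** *Suppose that, for each $I\in\mathcal I_d$, we can write $h(I)=E|R_1|^2$ and $h_n(I)=\|\hat R\|_n^2$, where the random vectors $R_j$ are iid, the $\hat R_j$ may depend on $n$, and $\|\hat R-R\|_n\to0$ a.s. Then, almost surely, all minimizers of $h_n$ belong to $\mathcal I_0$ for all large $n$.*

*Proof.* The strong law gives $\|R\|_n\to\sqrt{h(I)}$ a.s., and the triangle inequality gives

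$$
\big|\sqrt{h_n(I)}-\|R\|_n\big|\le\|\hat R-R\|_n\to0\quad\text{a.s.}
$$

So, with probability one, $h_n(I)\to h(I)$ in $[0,\infty]$ for each of the finitely many $I$. Fix $I_0\in\mathcal I_0$. Every $I\notin\mathcal I_0$ has $h(I)>h(I_0)$, and hence $h_n(I)>h_n(I_0)$ beyond some index. Take $n_0$ at least as large as these finitely many indices. $\square$

From now on we fix $I$, and write $\mathbf Z_j=\mathbf Z_j(I)$ and $\hat{\mathbf X}_j=\hat{\mathbf X}_j(I)$. The pairs $(\mathbf X_j,\mathbf Z_j)$ are iid. Almost surely all the $\mathbf X_j(I)$ lie in the sets $S$ of **H1**, so that assumption gives

$$
\delta_n:=\max_{j\le n}|\hat{\mathbf X}_j-\mathbf Z_j|\to0\quad\text{a.s.} \tag{A.1}
$$

*Proof of Theorem 3.2.* Take

$$
R_j=g(\mathbf X_j,\beta_0)-g(\mathbf Z_j,\beta_0),\qquad \hat R_j=g(\mathbf X_j,\beta_n)-g(\hat{\mathbf X}_j,\beta_n).
$$

Let $w(t)=\sup\{|g(x,a)-g(y,b)|:|x-y|+|a-b|\le t\}$. Uniform continuity means that $w(t)\to0$ as $t\to0$. By **HR1** and (A.1),

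$$
\|\hat R-R\|_n\le 2\,w\big(\delta_n+|\beta_n-\beta_0|\big)\to0\quad\text{a.s.},
$$

and Lemma A.1 applies. $\square$

*Proof of Theorem 3.3.* Take $R_j=A(\mathbf X_j-\mathbf Z_j)$ and $\hat R_j=A_n(\mathbf X_j-\hat{\mathbf X}_j)$. Since $\hat R_j-R_j=(A_n-A)(\mathbf X_j-\mathbf Z_j)+A_n(\mathbf Z_j-\hat{\mathbf X}_j)$,

$$
\|\hat R-R\|_n\le|A_n-A|\,\|\mathbf X-\mathbf Z\|_n+|A_n|\,\|\hat{\mathbf X}-\mathbf Z\|_n. \tag{A.2}
$$

Almost surely, $\|\mathbf X-\mathbf Z\|_n$ is bounded by **HP2** and the strong law, $A_n\to A$, and $\|\hat{\mathbf X}-\mathbf Z\|_n\le\delta_n\to0$. The right-hand side thus tends to zero, and Lemma A.1 applies. $\square$

This completes the proofs of the two theorems. It remains to prove the complements of Section 4.

*Proof of Proposition 4.1.* Condition (4.1) says that $\|\hat{\mathbf X}-\mathbf Z\|_n\to0$ a.s., which is all that (A.2) requires from **H1**.

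For regression, fix $t>0$ with $w(t)<\infty$. Cutting the segment from $x$ to $y$ into at most $1+|x-y|/t$ pieces of length at most $t$ gives $|g(x,\beta_0)-g(y,\beta_0)|\le w(t)(1+|x-y|/t)$. Therefore

$$
\|\hat R-R\|_n\le2\,w(|\beta_n-\beta_0|)+w(t)\big(1+\|\hat{\mathbf X}-\mathbf Z\|_n/t\big).
$$

Let $n\to\infty$, then $t\to0$, and apply Lemma A.1. $\square$

*Proof of Proposition 4.2.* Jensen's inequality gives $E|\mathbf Z(I)|^2\le E|\mathbf X|^2$, and hence **HP2**.

By the strong law, the sample covariance matrix $\Sigma_n$ tends to $\Sigma$ a.s. We work on this event. Choose the signs so that $\alpha_k'\alpha_k^n\ge0$, and let $O_n$ be the orthogonal matrix whose rows are $\alpha_1^n,\dots,\alpha_p^n$. Then $O_n\Sigma_nO_n'$ is diagonal with nonincreasing entries.

If $O$ is a limit point of $O_n$, then $O$ is orthogonal and $O\Sigma O'$ is also diagonal with nonincreasing entries. By **HP1**, the $k$th row of $O$ is $\pm\alpha_k'$, and our choice of signs makes it $\alpha_k'$. The bounded sequence $O_n$ thus has a single limit point, and so $A_n\to A$. $\square$
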